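\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{stheorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[subsection]
\newtheorem{sexample}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title[When does an order restriction help?]{When Does an Order Restriction Improve the Best Equivariant Estimator? A Criterion for General Location/Scale Models and Its Sharp Tail Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}
We consider estimation of one of $k\ge2$ order restricted location/scale parameters, allowing any connected partial order, arbitrary dependence and a general convex loss. Under mild conditions on the risk and a one-sided tail condition, the unrestricted best equivariant estimator is admissible if and only if it would remain best equivariant were the differences (ratios) of the parameters known. No monotone likelihood ratio, symmetry or unimodality is assumed. The tail condition is sharp. If $V$ is the amount by which the errors violate the order and $\omega$ is a regular concave weight, the criterion holds in all models with $Ee^{\omega(V)}<\infty$ exactly when $\int_1^\infty\omega(r)r^{-2}dr=\infty$. For two parameters we also determine all Weibull type tails for which the criterion holds. For two independent observations and squared error loss, an equivariant improvement for the smaller parameter exists exactly when the lower tail of the second observation is no heavier than a Cauchy tail.

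\medskip
\noindent\textbf{Keywords:} Admissibility; Location equivariant estimator; Logarithmic integral; Partial order; Restricted parameter space; Scale equivariant estimator.

\section{\textbf{Introduction}}

Prior information about the ordering of parameters is common in practice. Mean responses may be known to increase with the dose, or several treatments may be known to be at least as effective as a control. The first decision theoretic question is whether this information allows one to improve on the unrestricted best location/scale equivariant estimator (BLEE/BSEE) of a given parameter. The monographs of Barlow et al.\ (1972), Robertson et al.\ (1988) and van Eeden (2006) describe the subject.

When a single location parameter has a known bound, improvement is possible for general densities (Farrell (1964), Marchand and Strawderman (2005)). Under an order restriction the bound is itself observed with error, and the known answers depend on the shape of the distribution. Early contributions are Blumenthal and Cohen (1968) and Cohen and Sackrowitz (1970). Lee (1981), Kelly (1989) and Hwang and Peddada (1994) obtained component-wise improvements in normal and elliptical models. Kubokawa and Saleh (1994) treated independent observations with monotone likelihood ratios, and Garg and Misra (2021a) extended their method to dependent pairs under similar monotonicity conditions. Hamura and Kubokawa (2022) treated two independent observations with log-concave or log-convex densities.

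Our starting point is Garg and Misra (2021b). For a general bivariate model with $\theta_1\le\theta_2$, they compute the equivariant estimator that would be best if $\theta_2-\theta_1$ were known. They then truncate a given estimator to the range of these estimators as $\theta_2-\theta_1$ varies. This gives a sufficient condition for inadmissibility. They note that it yields no improvement on the BLEE in the bivariate normal model with $\rho\sigma_2=\sigma_1$, and they propose the case of $k$ parameters for further study. When their method fails, one would like to know whether any method can succeed.

We answer this question for every $k$ and every connected partial order. Suppose that knowing the differences of the parameters would not change the BLEE. Then the BLEE is admissible, by an essentially classical argument. Our main result is the converse: \emph{if knowing the differences would help at all, then knowing only their signs gives a strict improvement at every parameter point}. The only assumption on the joint distribution, beyond mild conditions on the risk, is that the amount $V$ by which the errors violate the order satisfies $Ee^{\omega(V)}<\infty$ for a weight $\omega$ with
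\begin{equation}\label{log}
\int_1^\infty\frac{\omega(r)}{r^2}\,dr=\infty .
\end{equation}
For every weight that fails \eqref{log} the converse is false. Thus it holds for tails $e^{-r/\log r}$ and fails for tails $e^{-r/(\log r)^2}$. In the counterexamples all moments are finite and knowing the differences would reduce the risk by an arbitrarily large factor, yet the BLEE is admissible among all estimators. To our knowledge, neither the converse nor its boundary was known, even for $k=2$. The related work of Portnoy (1975) and Berger (1976) concerns unrestricted nuisance location parameters.

Condition \eqref{log} comes from the theory of quasi-analyticity. Our proof propagates a lower bound through a sequence of truncated Laplace transforms. This idea goes back to the uniqueness theorems of Beurling and Volberg (see Koosis (1988), Chapter VII). We prove the estimate we need directly.

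Section 2 deals with location parameters. Sections 2.1 and 2.2 prove the two halves of the criterion, Section 2.3 proves that \eqref{log} is necessary, and Section 2.4 gives finer results for two parameters. Section 3 deals with scale parameters, and Section 4 contains concluding remarks.

\section{\textbf{Admissibility and Improved Estimators for Location Parameters}}

Let $\mathbf X=(X_1,\dots,X_k)=\bth+\mathbf Z$, where $\mathbf Z$ has a specified probability density function (pdf) on $\R^k$. Let $\preceq$ be a partial order on $\{1,\dots,k\}$ whose comparability graph is connected, and let
$$\Theta_0=\{\bth\in\R^k:\ \theta_j\le\theta_l\text{ whenever }j\preceq l\}.$$
Simple, tree and umbrella orders are examples. Since the labelling is arbitrary, we estimate $\theta_1$. The loss is $W(a-\theta_1)$, where $W:\R\to[0,\infty)$ satisfies:

\smallskip
\noindent\textbf{(C1):} $W(0)=0$, and $W$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$;

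\noindent\textbf{(C2):} $W$ is convex. We write $W'$ for its right derivative.
\smallskip

Put $d=k-1$ and fix pairs $j_r\prec l_r$, $r=1,\dots,d$, that form a spanning tree of the comparability graph. Define
$$D_r=X_{l_r}-X_{j_r},\quad \lambda_r=\theta_{l_r}-\theta_{j_r},\quad U_r=Z_{l_r}-Z_{j_r},\quad V=\max\{0,-U_1,\dots,-U_d\}.$$
The map $\bth\mapsto(\theta_1,\lambda)$ is a linear bijection of $\Theta_0$ onto $\R\times K$, where $K\subset[0,\infty)^d$ is a closed convex cone with non-empty interior. Every difference $Z_l-Z_j$ is a function of $U$. The estimators that are equivariant under a common shift are those of the form $X_1$ minus a function of $D=\lambda+U$.

Throughout, we make the following assumption.

\smallskip
\noindent\textbf{(A1):} $EW(Z_1-c)<\infty$ for all $c$, and for almost every $u$ the function $c\mapsto E[W(Z_1-c)\mid U=u]$ has a unique minimizer $\psi_0(u)$.
\smallskip

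Let $c_0$ minimize $EW(Z_1-c)$. The BLEE is $\delta_0(\mathbf X)=X_1-c_0$. If $\lambda$ were known, the best equivariant estimator would be $X_1-\psi_0(D-\lambda)$. For $k=2$, $\psi_0(t-\lambda)$ is the function $\psi_\lambda(t)$ of Garg and Misra (2021b). Put
$$S=Z_1-c_0,\qquad Y=W'(S).$$
The conditional law of $S$ given $U$ has a pdf, so the conditional risk is convex and differentiable. Hence
\begin{equation}\label{crit}
\psi_0(U)\text{ is a.s. constant}\iff\psi_0(U)=c_0\text{ a.s.}\iff E[Y\mid U]=0\text{ a.s.}
\end{equation}

Let $Y^*=|W'(S+1)|+|W'(S-1)|$ and $\Omega_\eta=W'(S+\eta)-W'(S-\eta)$. We shall use two further assumptions, which involve only the loss and the marginal law of $Z_1$.

\smallskip
\noindent\textbf{(A2):} $E(Y^*)^p<\infty$ for some $p>1$, and $E\Omega_\eta=O(\eta^\gamma)$ as $\eta\downarrow0$, for some $\gamma\in(0,1]$.

\noindent\textbf{(A3):} $E[|S|\,W(2S)]<\infty$.
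\smallskip

For squared error loss, (A1) and (A2) hold if $EZ_1^2<\infty$, and (A3) holds if $E|Z_1|^3<\infty$. For absolute error loss, (A2) holds if $Z_1$ has a bounded pdf.

We call $\omega:[0,\infty)\to[0,\infty)$ a \emph{weight} if it is concave, non-decreasing and regularly varying at infinity, with $\omega(0)=0$ and $\omega(r)/\log r\to\infty$. Then $\ell(r)=\omega(r)/r$ is non-increasing. For $c>0$, both $cr$ and $cr/\log(e+r)$ are weights satisfying \eqref{log}.

For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|_1$ the sum norm. The letter $C$ denotes finite constants. Unless stated otherwise, admissibility means admissibility on $\Theta_0$ among all estimators.

\subsection{\textbf{Models in Which No Improvement Is Possible}}

The following theorem reduces to the admissibility of the best equivariant estimator of a single location parameter (Stein (1959), Brown (1966)). For completeness we give a proof, by the method of Blackwell (1951) and Brown (1966).

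\begin{theorem}\label{adm}
Suppose that (C1), (C2), (A1) and (A3) hold and that $\psi_0(U)$ is a.s.\ constant. Then $\delta_0$ is admissible.
\end{theorem}

\begin{proof}
Let $\delta$ be at least as good as $\delta_0$, and fix $\lambda\in K$. Write $\delta=y+b(y,U)$, where $y=X_1-c_0$ and $U=D-\lambda$. Let $w(s,b)=W(s+b)-W(s)\ge-W(s)$. Integrating the risk difference over $\theta_1\in[-L,L]$ gives
\begin{equation}\label{IL}
\int I_L(y)\,dy\le0,\qquad I_L(y)=E\big[w(S,b(y,U));\ |y-S|\le L\big].
\end{equation}
Let $b_l$ be $b$ truncated to $[-l,l]$, and put
$$r_l(y)=E\,w(S,b_l(y,U)),\qquad T(l)=E[W(2S);\ |S|>l].$$
By (A3), $\int_0^\infty T<\infty$. For almost every $u$, the function $b\mapsto E[w(S,b)\mid U=u]$ vanishes at $0$, is positive elsewhere, and is monotone on each side of $0$. So $r_l\ge0$, and $r_l\ge r_1$ for $l\ge1$.

If $|S|\le l$, then $W(S+b)\ge W(S+b_l)$. If $|S|>l$, then $W(S+b_l)\le W(2S)$. Therefore
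$$I_L(y)\ge r_{L-|y|}(y)-T(L-|y|)\quad(|y|\le L),\qquad I_L(y)\ge-T(|y|-L)\quad(|y|>L).$$
Substituting in \eqref{IL} and letting $L\to\infty$, we get $\int r_1\le4\int_0^\infty T<\infty$.

Now fix $M\ge1$. As $L\to\infty$, $\int_{-M}^Mr_1(\pm L+v)\,dv\to0$. By the positivity and monotonicity noted above, $b(\pm L+v,U)\to0$ in measure with respect to $dv\times P$, $|v|\le M$. The negative part of $w$ is at most $W(S)$ and $W$ is continuous. By dominated convergence, the integral of $I_L$ over $\{y:||y|-L|\le M\}$ has non-negative lower limit. Using the previous bounds for the other values of $y$, we obtain $\int r_1\le4\int_M^\infty T$.

Letting $M\to\infty$ gives $r_1=0$ a.e. Hence $\delta=\delta_0$ a.s.\ under every $\bth$ with the given $\lambda$, and $\lambda$ was arbitrary.
\end{proof}

\subsection{\textbf{Improved Estimators}}

The next theorem is our main result. It imposes no condition on the upper tails of $U_1,\dots,U_d$.

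\begin{theorem}\label{main}
Suppose that (C1), (C2), (A1) and (A2) hold, and that $Ee^{\omega(V)}<\infty$ for a weight $\omega$ satisfying \eqref{log}. If $\psi_0(U)$ is not a.s.\ constant, then there is a bounded continuous function $\psi$ such that $X_1-c_0-\psi(D)$ has strictly smaller risk than $\delta_0$ at every $\bth\in\Theta_0$.
\end{theorem}

We need two lemmas. For the moment let $\omega$ be any weight with $Ee^{\omega(V)}<\infty$. By H\"older's inequality, after replacing $\omega$ by $(1-1/p)\omega$ and multiplying $W$ by a constant, we may assume that
\begin{equation}\label{norm}
E\big[Y^*e^{\omega(V)}\big]\le1 .
\end{equation}
Put $R_n=5^n$ and $\omega_n=\omega(R_n)$, and define the truncated Laplace transforms
$$H_n(z)=E\big[Ye^{-z\cdot U};\ V\le R_n\big],\qquad z\in\mathbb C^d,\quad \re z_r>0\ \ (r=1,\dots,d).$$
They are holomorphic, because $|e^{-z\cdot U}|\le\exp(\|\re z\|_1V)$. On $\{V\le R_n\}$ we have $\ell(R_n)V\le\omega(V)$. Since $|Y|\le Y^*$, \eqref{norm} gives
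\begin{equation}\label{Hb}
|H_n(z)|\le1,\qquad|H_n(z)-H_{n-1}(z)|\le e^{-\omega_{n-1}/2}\qquad\text{if }\|\re z\|_1\le\tfrac12\ell(R_n).
\end{equation}

The first lemma builds an improved estimator from lower bounds on these transforms at real points. Each $n$ supplies a correction that helps when $|\lambda|\le R_n$ and does very little harm elsewhere. Let $\varepsilon=\gamma/(80d)$.

\begin{lemma}\label{glue}
Suppose that (C1), (C2), (A1), (A2) and \eqref{norm} hold. Suppose that, for all large $n$, there is $a_n\in(0,\infty)^d$ with
\begin{equation}\label{an}
\max_ra_{n,r}\le2\min_ra_{n,r},\qquad\|a_n\|_1R_n\le\varepsilon\omega_n,\qquad|H_n(a_n)|\ge e^{-\varepsilon\omega_n}.
\end{equation}
Let $s_n$ be the sign of $H_n(a_n)$, and put
$$\eta_n=e^{-3\varepsilon\omega_n/\gamma},\qquad\varphi_n(t)=\min\{1,\exp(-a_n\cdot t-\|a_n\|_1R_n)\}.$$
Then, for large $N$, the conclusion of Theorem \ref{main} holds with $\psi=\sum_{n\ge N}2^{-n}s_n\eta_n\varphi_n$.
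\end{lemma}

\begin{proof}
The reduction in risk achieved by a function $\psi$ is
$$\Delta(\lambda,\psi)=E[W(S)-W(S-\psi(\lambda+U))].$$
By convexity, for $|x|\le\eta\le1$,
\begin{equation}\label{conv}
W(S)-W(S-x)\ge xW'(S-x)\ge\max\{xY-|x|\Omega_\eta,\ -|x|Y^*\}.
\end{equation}
Fix $\lambda\in[0,\infty)^d$. We split $\Delta_n=\Delta(\lambda,s_n\eta_n\varphi_n)$ according to the value of $V$.

On $\{V\le R_n\}$ we have
$$\varphi_n(\lambda+U)=e^{-a_n\cdot\lambda}e^{-\|a_n\|_1R_n}e^{-a_n\cdot U}\le e^{-a_n\cdot\lambda}.$$
By \eqref{an}, \eqref{conv} and (A2), this event contributes at least
$$\eta_ne^{-a_n\cdot\lambda}\big(e^{-2\varepsilon\omega_n}-Ce^{-3\varepsilon\omega_n}\big).$$

Put $\bar\lambda=a_n\cdot\lambda/\|a_n\|_1$, so that $\bar\lambda\ge|\lambda|/(2d)$. On $\{V>R_n\}$ we use the bound
$$\varphi_n(\lambda+U)\le\exp\{-\|a_n\|_1(R_n+\bar\lambda-V)_+\}.$$
The function $v\mapsto\omega(v)+\|a_n\|_1(R_n+\bar\lambda-v)_+$ is concave on $[R_n,R_n+\bar\lambda]$ and non-decreasing afterwards. Its minimum over $v\ge R_n$ is therefore attained at $R_n$ or at $R_n+\bar\lambda$. By \eqref{norm} and \eqref{conv}, this event contributes at least
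$$-\eta_n\big(e^{-\omega_n-a_n\cdot\lambda}+e^{-\omega(R_n+\bar\lambda)}\big).$$
Concavity gives $\omega(R_n+\bar\lambda)\ge\omega(R_n\vee|\lambda|)/(2d)$. So there is $N\ge1$, not depending on $\lambda$, such that
\begin{equation}\label{Dn}
\Delta_n\ge\tfrac12\eta_ne^{-2\varepsilon\omega_n-a_n\cdot\lambda}-e^{-\omega(R_n\vee|\lambda|)/(2d)},\qquad n\ge N .
\end{equation}
Since $\omega(r)/\log r\to\infty$, we may also assume that $2^{-n-1}\ge e^{-\varepsilon\omega_n}$ for $n\ge N$.

The functional $\Delta(\lambda,\cdot)$ is concave and vanishes at $0$, so $\Delta(\lambda,\psi)\ge\sum_{n\ge N}2^{-n}\Delta_n$. Let $R=R_N\vee|\lambda|$, and let $m\ge N$ be the least index with $R_m\ge R$. Then $\omega_m\le5\omega(R)$ and $a_m\cdot\lambda\le\varepsilon\omega_m$. Keep only the $m$th of the positive terms in \eqref{Dn}. This gives
$$\Delta(\lambda,\psi)\ge e^{-(4+3/\gamma)\varepsilon\omega_m}-e^{-\omega(R)/(2d)}\ge e^{-35\omega(R)/(80d)}-e^{-\omega(R)/(2d)}>0.\qedhere$$
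\end{proof}

It remains to find the points $a_n$. Initially we know only that the Fourier transform $E[Ye^{-\ii\xi\cdot U}]$ is non-zero at some frequency $\xi$. We shall carry this information to the origin in steps of length proportional to $\ell(R_n)$. Condition \eqref{log} says exactly that the total length of these steps is infinite.

\begin{lemma}\label{chain}
Suppose that \eqref{log} and \eqref{norm} hold, that $\ell(r)\to0$, and that $E[Y\mid U]$ is not a.s.\ zero. Then points $a_n$ satisfying \eqref{an} exist for all large $n$.
\end{lemma}

\begin{proof}
Put $\rho_n=\varepsilon\ell(R_n)/(10d)$. By \eqref{log}, $\sum\rho_n=\infty$. Concavity and \eqref{log} force the index of regular variation of $\omega$ to be $1$. Hence, for large $n$,
$$\rho_{n+1}\le\rho_n\le\tfrac98\rho_{n+1},\qquad\omega_{n+1}\ge4\omega_n .$$
Choose $\xi\in\R^d$ with $E[Ye^{-\ii\xi\cdot U}]\ne0$, and a large index $n_0$. Put $\xi_{n_0}=\xi$. Obtain $\xi_{n+1}$ by moving $\xi_n$ straight towards $0$ through the distance $\min\{\rho_{n+1},|\xi_n|\}$. Then $\xi_n=0$ for all large $n$. Define
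$$z_n=8\rho_n(1,\dots,1)+\ii\xi_n,\qquad M_n=\max_{|z-z_n|\le\rho_n}|H_n(z)|,\qquad L_n=\log(4/M_n).$$
Since $16d\rho_n\le\ell(R_n)/2$, the bounds \eqref{Hb} hold on the polydisc $|z-z_n|<8\rho_n$.

By dominated convergence, $H_{n_0}(z_{n_0})\to E[Ye^{-\ii\xi\cdot U}]$ as $n_0\to\infty$. We may therefore choose $n_0$ so that $L_{n_0}\le\omega_{n_0}/2$. We claim that
\begin{equation}\label{Ln}
L_n\le\tfrac12(3/4)^{n-n_0}\omega_n,\qquad n\ge n_0 .
\end{equation}
Assume this for some $n$, and let $z$ attain the maximum $M_n$. Then $M_n\ge4e^{-\omega_n/2}$. Also $|z_n-z_{n+1}|\le2\rho_{n+1}$, so $|z-z_{n+1}|\le4\rho_{n+1}$. By \eqref{Hb},
$$|H_{n+1}(z)|\ge M_n-e^{-\omega_n/2}\ge M_n/2 .$$
The function $\zeta\mapsto H_{n+1}(z_{n+1}+\zeta(z-z_{n+1})/4)$ is holomorphic and bounded by $1$ for $|\zeta|<8$. It is bounded by $M_{n+1}$ for $|\zeta|\le1$. Hadamard's three circles theorem, applied at $\zeta=4$, gives $|H_{n+1}(z)|\le M_{n+1}^{1/3}$. Thus $M_{n+1}\ge(M_n/2)^3$, and so $L_{n+1}\le3L_n$. As $\omega_{n+1}\ge4\omega_n$, this proves \eqref{Ln}.

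Finally we pass to real points. Let $n$ be so large that $\xi_n=0$, and let $x+\ii y$ attain $M_n$, where $x,y\in\R^d$. The function $F(\zeta)=H_n(x+\zeta y)$ is holomorphic and bounded by $1$ in a neighbourhood of $|\zeta|\le2$. Let $\beta_0>0$ be the harmonic measure of $[-1,1]$ at the point $\ii$ in the slit disc $\{|\zeta|<2\}\setminus[-1,1]$. By the maximum principle for $\log|F|$,
$$M_n=|F(\ii)|\le\Big(\max_{[-1,1]}|F|\Big)^{\beta_0}.$$
So there is $a_n\in[6\rho_n,10\rho_n]^d$ with $|H_n(a_n)|\ge M_n^{1/\beta_0}$. The first two conditions in \eqref{an} follow from the location of $a_n$. The third holds for large $n$, because $L_n=o(\omega_n)$ by \eqref{Ln}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\ell(r)\to c>0$, replace $\omega$ by the smaller weight $cr/\log(e+r)$. We may thus assume that $\ell(r)\to0$ and that \eqref{norm} holds. Now apply \eqref{crit}, Lemma \ref{chain} and Lemma \ref{glue}.
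\end{proof}

\begin{corollary}\label{iff}
Suppose that (C1) and (C2) hold, and that $Ee^{\omega(V)}<\infty$ for a weight satisfying \eqref{log}.
\begin{enumerate}
\item[(i)] Under (A1)--(A3), the BLEE of $\theta_1$ is admissible if and only if $\psi_0(U)$ is a.s.\ constant.
\item[(ii)] If (A1) and (A2) hold for every component, at most one of the $k$ BLEEs is admissible. If in addition $\mathbf Z$ is exchangeable, none is admissible.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems \ref{adm} and \ref{main}. The conditional minimizers for components $l$ and $j$ differ by $Z_l-Z_j$, so at most one of them is constant. Under exchangeability, if one were constant then all would be. Theorem \ref{main} now gives (ii).
\end{proof}

Lemma \ref{glue} also gives a sufficient condition that does not require \eqref{log}.

\begin{corollary}\label{mom}
Suppose that (C1), (C2), (A1) and (A2) hold, that $U$ has moments of all orders, and that $Ee^{\omega(V)}<\infty$ for some weight $\omega$. If $E[YP(U)]\ne0$ for some polynomial $P$, then the conclusion of Theorem \ref{main} holds.
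\end{corollary}

\begin{proof}
Let $j$ be the least degree of such a polynomial. There is $b\in[1,2]^d$ with $\mu=E[Y(b\cdot U)^j]\ne0$. Take $a_n=b/R_n$. On $\{V\le R_n\}$ we have $-a_n\cdot U\le2d$. Removing the restriction $V\le R_n$ changes each mixed moment by less than any power of $1/R_n$. Taylor's formula therefore gives
$$H_n(a_n)=(-1)^j\mu R_n^{-j}/j!+O(R_n^{-j-1}).$$
Since $\omega(r)/\log r\to\infty$, \eqref{an} holds for large $n$.
\end{proof}

We now give some applications.

\begin{example}
Let $\mathbf X\sim N_k(\bth,\Sigma)$, with $\Sigma=(\sigma_{jl})$ known and positive definite, and let the loss satisfy the assumptions above. Then $\psi_0(U)$ equals $E[Z_1\mid U]$ plus a constant. So, under any connected order, the BLEE of $\theta_1$ is admissible if and only if $\sigma_{1j}=\sigma_{11}$ for all $j$. For $k=2$ this is the case $\rho\sigma_2=\sigma_1$ left undecided by Garg and Misra (2021b): no improvement exists there.
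\end{example}

\begin{example}
Suppose that the assumptions of Corollary \ref{iff}(i) hold and that $Z_1$ is independent of some $Z_j$. If $E[Y\mid U]=0$, then $E[Ye^{-\ii\xi S}]\,Ee^{\ii\xi Z_j}=0$ for all real $\xi$, so the first factor vanishes near $0$. We may differentiate it at $0$, because $0\le SY\le W(2S)$. This gives $E[SW'(S)]=0$, which contradicts (C1). Hence the BLEE is inadmissible, whatever the shapes of the marginal densities.
\end{example}

\begin{example}
Let $k=2$ and $\theta_1\le\theta_2$, with squared error loss. Let $Z_1=\sin U+G$ and $Z_2=Z_1+U$, where $U$ and $G$ are independent standard normal variables. For every $t$, $\psi_0(t-\lambda)=\sin(t-\lambda)$ ranges over $[-1,1]$. The truncation of Garg and Misra (2021b) therefore leaves $\delta_0=X_1$ unchanged. By Theorem \ref{main}, $X_1$ is nevertheless inadmissible. Here a single exponential correction suffices. Since $E[Z_1e^{-U}]=-\sin1$, the estimator $X_1+e^{-D}/5$ reduces the risk by
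$$\tfrac25e^{-\lambda}\sin1-\tfrac1{25}e^{2-2\lambda}>0,\qquad\lambda\ge0 .$$
\end{example}

\subsection{\textbf{Necessity of the Tail Condition}}

In the rest of Section 2 the loss is $W(t)=t^2$ and $EZ_1^4<\infty$. Then (A1)--(A3) hold, $ES=0$ and $\psi_0(U)=E[Z_1\mid U]$. Let $g$ be the pdf of $U$, and put $h=(\psi_0-c_0)g$.

\begin{theorem}\label{sharp}
Fix $k\ge2$ and a connected partial order. Let $\omega$ be a weight for which the integral in \eqref{log} is finite. Let $g$ be any pdf on $\R^d$ with $g(u)\ge ce^{-A\omega(|u|)}$, for some constants $c,A>0$. Then there is a bounded function $m$, not a.e.\ constant, with the following property. If $U$ has pdf $g$, $G$ is an independent standard normal variable, $\tau>0$ and
$$Z_1=m(U)+\tau G,$$
then the BLEE of $\theta_1$ is admissible.
\end{theorem}

In this model $\psi_0=m$. The risk of the BLEE is $\operatorname{Var}m(U)+\tau^2$, whereas knowledge of $\lambda$ would reduce it to $\tau^2$. The choice $g(u)\propto e^{-2\omega(|u|)}$ gives $Ee^{\omega(|U|)}<\infty$. Together with Corollary \ref{iff}, this yields the following dichotomy.

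\begin{corollary}
Fix $k\ge2$, a connected partial order and a weight $\omega$. The criterion of Corollary \ref{iff}(i) is valid in all models with $Ee^{\omega(V)}<\infty$ if and only if \eqref{log} holds.
\end{corollary}

The proof of Theorem \ref{sharp} uses the method of Blyth (1951) and two lemmas. The first is a symmetrization bound of the kind used by Eaton (1992). Let $\chi_L(x)=\min\{1,(2-|x|/L)_+\}$, and read $0/0$ as $0$.

\begin{lemma}\label{cov}
For every random variable $T$ with $ET^4<\infty$,
$$\int\frac{\{E[T\chi_L^2(y-T)]\}^2}{E\chi_L^2(y-T)}\,dy\le8L(ET)^2+\frac{64}{L}ET^4 .$$
\end{lemma}

\begin{proof}
Let $T'$ be an independent copy of $T$, and put $\zeta=\chi_L(y-T)$ and $\zeta'=\chi_L(y-T')$. Then
$$E[T\zeta^2]=ET\,E\zeta^2+\tfrac12E[(T-T')(\zeta-\zeta')(\zeta+\zeta')].$$
By the Cauchy--Schwarz inequality, the integrand in the lemma is at most
$$2(ET)^2E\zeta^2+2E[(T-T')^2(\zeta-\zeta')^2].$$
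Now use $\int\zeta^2dy\le4L$, $\int(\zeta-\zeta')^2dy\le2(T-T')^2/L$ and $E(T-T')^4\le16ET^4$.
\end{proof}

The second lemma uses priors placed far inside the cone $K$. Such a prior has room to smooth $h$ almost to zero, while the tail of $U$ still lets it reach any fixed region of the sample space. Let $B_r=\{u\in\R^d:|u|\le r\}$.

\begin{lemma}\label{blyth}
Let $Q$ be a compact set and $\rho>0$, with $Q+B_{3\rho}\subset K$. Put $p_n=P(-U\in nQ)$. Suppose that, for infinitely many $n$, $p_n>0$ and there is a probability measure $\kappa_n$ on $B_{\rho n}$ with
\begin{equation}\label{small}
\|\kappa_n*h\|_{L^1}\le(p_n/n^{d+1})^3 .
\end{equation}
Then $\delta_0$ is admissible.
\end{lemma}

\begin{proof}
Let $\delta_0-\psi(X_1-c_0,D)$ be any estimator at least as good as $\delta_0$. Then $E_{\bth}\psi^2\le2E_{\bth}[S\psi]$ and $E_{\bth}\psi^2\le4ES^2$ on $\Theta_0$.

Take $n$ as in the lemma. Put $L=n^{d+1}/p_n$, $J=n(Q+B_{2\rho})$ and $\pi=\kappa_n*1_J$. The function $\pi$ is supported in $K$ and equals $1$ on $nQ+B_{\rho n}$. Its integral is $\operatorname{vol}J\le Cn^d$. Define
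$$M(y,t)=E[\chi_L^2(y-S)\pi(t-U)],\qquad N(y,t)=E[S\chi_L^2(y-S)\pi(t-U)].$$
Integration against the finite prior $\chi_L^2(\theta_1)\pi(\lambda)\,d\theta_1d\lambda$ gives $\int\psi^2M\le2\int\psi N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\int\psi^2M\le4\int N^2/M .
\end{equation}

Let $q(t)=E\pi(t-U)$. Where $q(t)>0$, let $E_t$ denote expectation after weighting by $\pi(t-U)/q(t)$, and put $\mu(t)=E_tS=(\pi*h)(t)/q(t)$. By \eqref{small} and Jensen's inequality,
$$\int q|\mu|\le L^{-3}\operatorname{vol}J,\qquad\int q\mu^4\le\int q\,E_tS^4=ES^4\operatorname{vol}J .$$
H\"older's inequality gives $\int q\mu^2\le(\int q|\mu|)^{2/3}(\int q\mu^4)^{1/3}\le Cn^dL^{-2}$. Applying Lemma \ref{cov} under each $E_t$, we obtain
$$\int N^2/M\le8L\int q\mu^2+\frac{64}{L}\int q\,E_tS^4\le\frac{Cn^d}{L}=\frac{Cp_n}{n}.$$

On a fixed bounded set of points $(y,t)$ we have $M\ge p_n-P(|S|>L/2)\ge p_n/2$ for large $n$, by Markov's inequality. By \eqref{CS}, the integral of $\psi^2$ over that set is at most $C/n$ for infinitely many $n$. Hence $\psi=0$ a.e.
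\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We start with a product of the type used by Ingham (1934). Put
$$v(x)=\prod_{j\ge0}\Big(\frac{\sin(e2^{-j}x)}{e2^{-j}x}\Big)^{N_j},\qquad N_j=\lceil A\omega(2^{j+1})\rceil .$$
Since the integral in \eqref{log} is finite, $b=e\sum_j2^{-j}N_j<\infty$. So $v$ is the characteristic function of a sum of independent uniform variables, and this sum takes values in $[-b,b]$. For $2^j\le|x|<2^{j+1}$, the $j$th factor shows that $|v(x)|\le e^{-A\omega(|x|)}$. Define
$$h(u)=\cos((b+1)u_1)\prod_{r=1}^dv(u_r),\qquad m=h/g .$$
Then $h$ is continuous, $h(0)=1$, and $m$ is bounded. The Fourier transform $\hat h(\xi)$ vanishes for $|\xi_1|<1$. In particular $Em(U)=0$. So $m$ is not a.e.\ constant, $c_0=0$, and $h=(\psi_0-c_0)g$, in agreement with our notation.

Take a closed cube $Q$ of positive volume and $\rho>0$ with $Q+B_{3\rho}\subset K$. Finiteness of the integral in \eqref{log} implies $\omega(r)=o(r)$, so $p_n\ge e^{-o(n)}$. Let $\kappa$ be the uniform pdf on $B_\rho$, and put $\kappa_n=\kappa^{*n}$. Choose a Schwartz function $\phi$ with $0\le\hat\phi\le1$, $\hat\phi=1$ near $0$, and $\hat\phi=0$ outside $B_{1/2}$. Then $\phi*h=0$, and so
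$$\kappa_n*h=(\kappa-\kappa*\phi)^{*n}*h .$$
By the spectral radius formula in $L^1(\R^d)$,
$$\lim_{n\to\infty}\|(\kappa-\kappa*\phi)^{*n}\|_{L^1}^{1/n}=\sup_\xi|\hat\kappa(\xi)|\,(1-\hat\phi(\xi))<1 .$$
Thus $\|\kappa_n*h\|_{L^1}$ decays exponentially, \eqref{small} holds for large $n$, and Lemma \ref{blyth} applies.
\end{proof}

\subsection{\textbf{Finer Results for Two Parameters}}

Let $k=2$ and $\theta_1\le\theta_2$, so that $U=Z_2-Z_1$. We retain squared error loss and the assumption $EZ_1^4<\infty$. The corresponding results for $\theta_2$ follow on replacing $(X_1,X_2)$ by $(-X_2,-X_1)$.

The first theorem shows that a light upper tail of $U$ compensates in part for a heavy lower tail.

\begin{theorem}\label{weib}
Let $g$ be a pdf that is bounded away from zero on compact sets. Suppose that, for some $\alpha,\beta>0$,
$$-\log g(u)\asymp|u|^\alpha\quad(u\to-\infty),\qquad-\log g(u)\asymp u^\beta\quad(u\to\infty).$$
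Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] In every model in which $U$ has pdf $g$, the BLEE of $\theta_1$ is admissible if and only if $E[Z_1\mid U]$ is a.s.\ constant.
\item[(ii)] Either $\alpha\ge1$, or $\alpha\ge1/2$ and $\beta\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\alpha\ge1$, apply Corollary \ref{iff} with $\omega(r)=cr$ and $c$ small.

Next let $\alpha\ge1/2$ and $\beta\ge1$. By Theorem \ref{adm} and Corollary \ref{mom}, it suffices to show that $E[SU^j]=0$ for all $j\ge0$ implies $E[S\mid U]=0$. For small $c>0$, the function $F(z)=E[Se^{zU}]$ is bounded and continuous on the strip $0\le\re z\le c$ and holomorphic inside it. Also $E[|S|e^{c\sqrt{|U|}}]<\infty$. If all the mixed moments vanish, Taylor's formula gives, for every $j\ge1$,
$$|F(\ii\xi)|\le\frac{|\xi|^j}{j!}E|SU^j|\le C\,\frac{(2j)!\,|\xi|^j}{j!\,c^{2j}}\le C\Big(\frac{2j|\xi|}{c^2}\Big)^j .$$
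Taking $j=\lfloor c^2/(2e|\xi|)\rfloor$ for small $|\xi|$ shows that $\int_{-1}^1\log|F(\ii\xi)|\,d\xi=-\infty$. The logarithm of the modulus of a non-zero bounded holomorphic function in a strip is locally integrable on the boundary. Hence $F\equiv0$, and $E[S\mid U]=0$.

Now suppose that (ii) fails. Then $\alpha<1/2$ or $\max\{\alpha,\beta\}<1$. In these two cases take, respectively,
\begin{align*}
h(u)&=1_{\{u<0\}}\operatorname{Im}\exp(-e^{\ii\pi s}|u|^s),&&\alpha<s<1/2,\\
h(u)&=\re\exp(-e^{\ii\pi s/2}|u|^s),&&\max\{\alpha,\beta\}<s<1 .
\end{align*}
These are the classical examples from the Stieltjes and Hamburger moment problems. All moments of $h$ vanish, by the formula
$$\int_0^\infty x^je^{-\zeta x^s}dx=s^{-1}\Gamma((j+1)/s)\,\zeta^{-(j+1)/s},\qquad\re\zeta>0,$$
together with symmetry in the second case. Also $|h(u)|\le e^{-b|u|^s}$ for some $b>0$, and $h/g$ is bounded and not constant. Let $Z_1=h(U)/g(U)+G$, where $G$ is an independent standard normal variable.

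We apply Lemma \ref{blyth} with $Q=[1,2]$ and $\rho=1/4$. Here $p_n\ge e^{-Cn^\alpha}$. Since the moments of $h$ vanish, $h$ is the $j$th derivative of
$$h_j(x)=\int_{-\infty}^x\frac{(x-u)^{j-1}}{(j-1)!}h(u)\,du=-\int_x^\infty\frac{(x-u)^{j-1}}{(j-1)!}h(u)\,du .$$
Using the first expression for $x<0$ and the second for $x>0$, we get $\|h_j\|_{L^1}\le\int|u^jh(u)|\,du/j!$. Let $\kappa_n$ be the $j$-fold convolution of the uniform law on $[0,n/(4j)]$. Its $j$th distributional derivative has total variation at most $(8j/n)^j$. Therefore
$$\|\kappa_n*h\|_{L^1}\le\Big(\frac{8e}{n}\Big)^j\int|u|^je^{-b|u|^s}du\le C\Big\{\frac{8e}{n}\Big(\frac{2j}{bs}\Big)^{1/s}\Big\}^j .$$
For $j=\lfloor cn^s\rfloor$ with $c$ small, this is at most $Ce^{-j}$. Since $s>\alpha$, \eqref{small} holds for large $n$. The BLEE is admissible, so (i) fails.
\end{proof}

For independent observations the boundary lies much further out. Within the equivariant class it can be found with no regularity assumption on $Z_2$.

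\begin{theorem}\label{cauchy}
Let $Z_1$ and $Z_2$ be independent. The BLEE of $\theta_1$ is dominated by a location equivariant estimator if and only if
\begin{equation}\label{ct}
\sup_{r>0}\ rP(Z_2<-r)<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Since $E|Z_1|<\infty$, \eqref{ct} is equivalent to $P(U<-r)=O(1/r)$.

Suppose that \eqref{ct} fails. Summation over a geometric sequence of intervals shows that $rP(3r\le-U\le5r)$ is unbounded as $r\to\infty$. Let $\delta_0-\psi(D)$ be at least as good as $\delta_0$. Take the prior $\pi(\lambda)=\chi_{2r}^2(\lambda-4r)$, which is supported in $[0,8r]$. As before, \eqref{CS} holds, now with $M(t)=E\pi(t-U)$ and $N(t)=E[S\pi(t-U)]$.

Apply Lemma \ref{cov} to $T=-S$ conditionally on $Z_2$, and use the joint convexity of $N^2/M$. This gives $\int N^2/M\le C/r$. For $|t|\le r$ we have $M(t)\ge P(3r\le-U\le5r)$. Hence
$$\int_{-r}^r\psi^2(t)\,dt\le\frac{C}{rP(3r\le-U\le5r)} ,$$
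and $\psi=0$ a.e.

Conversely, suppose that \eqref{ct} holds. Put $\sigma^2=ES^2$. Let $S^*$ be independent of $Z_2$, with pdf $x\mapsto E[S;S>x]/\sigma^2$. This is the zero bias transform of Goldstein and Reinert (1997), and $E|S^*|=E|S|^3/(2\sigma^2)<\infty$. Put $U^*=Z_2-c_0-S^*$. Integration by parts gives, for bounded Lipschitz $\psi$,
\begin{equation}\label{zb}
E[S\psi(\lambda+U)]=-\sigma^2E\psi'(\lambda+U^*).
\end{equation}

Let $\nu(t)=\frac12(1+|t|)^{-2}$. For a constant $A$ to be chosen, define the positive bounded pdfs
$$p(t)=E\nu(t+U),\qquad p^*(t)=E\nu(t+A+U^*).$$
By \eqref{ct}, both give mass $O(1/r)$ to $(r,\infty)$. Also $p(t+x)\ge p(t)/(1+|x|)^2$, and the same holds for $p^*$. Choose $b$ with $P(|U^*|\le b)\ge1/2$, and put $B=2(1+b)^2$. Choose $A$ so large that $B\int_{-b}^\infty p^*<1$. Then there is $c>0$ such that
$$q=(Bp^*+cp)\,1_{[-b,\infty)}$$
is a pdf. Put $\psi(t)=\int_t^\infty\{q(x)-\nu(x+A)\}\,dx$. This function is Lipschitz, and $|\psi(t)|\le C/(1+|t|)$ on $\R$. So $E\psi^2(\lambda+U)\le Cp(\lambda)$.

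For $\lambda\ge0$, restriction to the event $|U^*|\le b$ gives $Eq(\lambda+U^*)\ge p^*(\lambda)+cp(\lambda)/B$. By \eqref{zb}, $E[S\psi(\lambda+U)]\ge\sigma^2cp(\lambda)/B$. The estimator $\delta_0-\eta\psi(D)$ therefore reduces the risk by at least
$$(2\eta\sigma^2c/B-C\eta^2)\,p(\lambda).$$
For small $\eta>0$ this is positive for all $\lambda\ge0$.
\end{proof}

\begin{example}
Let $Z_1$ be normal, and let $Z_2$ be independent of $Z_1$ with Student's $t$ distribution on $\nu>0$ degrees of freedom. An equivariant improvement on $X_1$ exists if and only if $\nu\ge1$.
\end{example}

\section{\textbf{Admissibility and Improved Estimators for Scale Parameters}}

Let $X_j=\theta_jZ_j$, $j=1,\dots,k$, where $\mathbf Z$ has a specified pdf on $(0,\infty)^k$ and the positive parameters $\theta_j$ obey a connected partial order. The loss is $W(a/\theta_1)$, $a>0$. We assume that $W$ is convex, $W(1)=0$, and $W$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. Define $D$, $\lambda$, $U$ and $V$ as in Section 2 from the logarithms of $X_j$, $\theta_j$ and $Z_j$. We assume the following.

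\smallskip
\noindent\textbf{(A4):} $EW(cZ_1)<\infty$ for all $c>0$, and this risk has a minimizer $c_0>0$. For almost every $u$, $E[W(cZ_1)\mid U=u]$ has a unique minimizer $\psi_0(u)>0$.
\smallskip

The BSEE is $c_0X_1$. Put $S=c_0Z_1$, $Y=SW'(S)$ and
$$Y^*=S\{|W'(3S/2)|+|W'(S/2)|\},\qquad\Omega_\eta=S\{W'((1+\eta)S)-W'((1-\eta)S)\}.$$

\noindent\textbf{(A5):} Assumption (A2) holds with these definitions, and $E[|\log S|\,W(S^2)]<\infty$.

\begin{stheorem}\label{scale}
Suppose that (A4) and (A5) hold, and that $Ee^{\omega(V)}<\infty$ for a weight satisfying \eqref{log}. Then the BSEE of $\theta_1$ is admissible if and only if $\psi_0(U)$ is a.s.\ constant. Otherwise, a scale equivariant estimator has strictly smaller risk at every parameter point.
\end{stheorem}

\begin{proof}
The proof of Theorem \ref{adm} uses only (A3), the continuity of the loss, and the fact that the loss and the conditional risk are monotone on each side of their unique minimizers. These properties hold for the logarithms of the observations with the loss $t\mapsto W(e^t)$. This proves admissibility when $\psi_0(U)$ is constant.

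For the converse, consider the estimators $c_0X_1(1-\psi(D))$ with $|\psi|\le1/2$. Their risk is convex in $\psi$, and \eqref{crit} still holds. For $|x|\le\eta\le1/2$,
$$W(S)-W((1-x)S)\ge xSW'((1-x)S)\ge\max\{xY-|x|\Omega_\eta,\ -|x|Y^*\}.$$
With this inequality in place of \eqref{conv}, the proof of Theorem \ref{main} applies unchanged.
\end{proof}

The tail condition is very weak here. It holds as soon as each ratio $Z_{j_r}/Z_{l_r}$ has a finite moment of some positive order.

\begin{sexample}
Let $G_0,\dots,G_k$ be independent gamma variables with unit scale, and let $W(t)=(t-1)^2$. The assumptions of Theorem \ref{scale} hold in both of the following models.

First let $Z_j=G_0+G_j$, where $G_1,\dots,G_k$ have a common shape. This extends the bivariate gamma model of Garg and Misra (2021b) to $k$ components. The conditional minimizers for components $l$ and $j$ have ratio $Z_j/Z_l$, so by exchangeability none is constant. All $k$ BSEEs are therefore inadmissible, under every connected order.

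Next let $k=2$, $Z_1=G_0+G_1$ and $Z_2=G_0$. Then $Z_1$ is independent of $Z_2/Z_1$. The BSEE of $\theta_1$ is therefore admissible under either ordering of $\theta_1$ and $\theta_2$.
\end{sexample}

\section{\textbf{Concluding Remarks}}

Under the tail condition \eqref{log}, an order restriction allows improvement on the best equivariant estimator exactly when knowledge of the differences, or ratios, of the parameters would. Monotone likelihood ratios give improved estimators of a simple form, but they are not needed for an improvement to exist. The logarithmic integral marks the exact limit of this principle.

The estimator of Lemma \ref{glue} is designed to work in every model, and its gain may be numerically small. We do not claim that it is admissible. Beyond the boundary \eqref{log}, Corollary \ref{mom} and Lemma \ref{blyth} give sufficient conditions in the two directions, but they do not decide every dependent model. Theorem \ref{cauchy} concerns equivariant estimators only.

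\begin{thebibliography}{99}

\bibitem{BBBB} Barlow, R.~E., Bartholomew, D.~J., Bremner, J.~M., and Brunk, H.~D. (1972). {\em Statistical Inference under Order Restrictions}. Wiley.

\bibitem{Be} Berger, J.~O. (1976). Admissibility results for generalized Bayes estimators of coordinates of a location vector. {\em Ann. Statist.}, 4:334--356.

\bibitem{Bl} Blackwell, D. (1951). On the translation parameter problem for discrete variables. {\em Ann. Math. Statist.}, 22:393--399.

\bibitem{BC} Blumenthal, S. and Cohen, A. (1968). Estimation of two ordered translation parameters. {\em Ann. Math. Statist.}, 39:517--530.

\bibitem{By} Blyth, C.~R. (1951). On minimax statistical decision procedures and their admissibility. {\em Ann. Math. Statist.}, 22:22--42.

\bibitem{Br} Brown, L.~D. (1966). On the admissibility of invariant estimators of one or more location parameters. {\em Ann. Math. Statist.}, 37:1087--1136.

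\bibitem{CSa} Cohen, A. and Sackrowitz, H.~B. (1970). Estimation of the last mean of a monotone sequence. {\em Ann. Math. Statist.}, 41:2021--2034.

\bibitem{Ea} Eaton, M.~L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. {\em Ann. Statist.}, 20:1147--1179.

\bibitem{Fa} Farrell, R.~H. (1964). Estimators of a location parameter in the absolutely continuous case. {\em Ann. Math. Statist.}, 35:949--998.

\bibitem{GMa} Garg, N. and Misra, N. (2021a). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study. arXiv:2109.14997.

\bibitem{GMb} Garg, N. and Misra, N. (2021b). Estimation of order restricted location/scale parameters of a general bivariate distribution under general loss function: some unified results. arXiv:2111.00730.

\bibitem{GR} Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. {\em Ann. Appl. Probab.}, 7:935--952.

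\bibitem{HK} Hamura, Y. and Kubokawa, T. (2022). Robustness of a truncated estimator for the smaller of two ordered means. {\em Statist. Papers}, doi:10.1007/s00362-022-01371-3.

\bibitem{HP} Hwang, J.~T.~G. and Peddada, S.~D. (1994). Confidence interval estimation subject to order restrictions. {\em Ann. Statist.}, 22:67--93.

\bibitem{In} Ingham, A.~E. (1934). A note on Fourier transforms. {\em J. London Math. Soc.}, 9:29--32.

\bibitem{Ke} Kelly, R.~E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. {\em Ann. Statist.}, 17:937--940.

\bibitem{Ko} Koosis, P. (1988). {\em The Logarithmic Integral I}. Cambridge University Press.

\bibitem{KS} Kubokawa, T. and Saleh, A.~K.~M.~E. (1994). Estimation of location and scale parameters under order restrictions. {\em J. Statist. Res.}, 28:41--51.

\bibitem{Le} Lee, C.~I.~C. (1981). The quadratic loss of isotonic regression under normality. {\em Ann. Statist.}, 9:686--688.

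\bibitem{MS} Marchand, \'E. and Strawderman, W.~E. (2005). Improving on the minimum risk equivariant estimator of a location parameter which is constrained to an interval or a half-interval. {\em Ann. Inst. Statist. Math.}, 57:129--143.

\bibitem{Po} Portnoy, S.~L. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. {\em Ann. Statist.}, 3:448--450.

\bibitem{RWD} Robertson, T., Wright, F.~T., and Dykstra, R.~L. (1988). {\em Order Restricted Statistical Inference}. Wiley.

\bibitem{St} Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. {\em Ann. Math. Statist.}, 30:970--979.

\bibitem{vE} van Eeden, C. (2006). {\em Restricted Parameter Space Estimation Problems}. Lecture Notes in Statistics 188. Springer.

\end{thebibliography}

\end{document}
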